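# The Transport Cost of Locality in Invertible Graph Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Invertible graph neural networks penalize the kinetic energy of a flow whose layers read only neighboring nodes. The optimal transport velocity at a node generally depends on the whole graph, so no such layer can express it. We determine how much energy this restriction costs. With affine layers the cost does not vanish with depth. With nonlinear contractive layers it vanishes on every connected graph, even when several classes share one flow. The rate depends on matchings in the graph. For a smooth nonlocal target map and depth $L$, the excess energy has order $1/L$, up to logarithms, if the graph has a perfect matching or the feature dimension is even. On every connected graph it is at most $L^{-2/3}$, up to logarithms. The exponent $2/3$ is the best possible over all graphs, already for scalar Gaussian fields on stars.

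## 1 Introduction

Many generative tasks concern signals on a fixed network, such as measurements on a power grid or a road system. The invertible graph neural network (iGNN) of Xu, Cheng and Xie [1] models such data by a residual flow. Its blocks are graph layers, and its training objective penalizes the squared displacement made by each block. The penalty is interpreted in [1] through the Benamou–Brenier formula, which identifies the least kinetic energy of a flow with the squared Wasserstein-2 distance.

That formula minimizes over all velocity fields, whereas a graph layer produces only local ones. An optimal trajectory has constant velocity. To follow it, a node must know its total displacement at every layer, and this displacement generally depends on distant nodes. An invertible flow has no spare channels in which to keep the information.

For Gaussian fields with suitably local covariance, [1] approximates the optimal velocity by enlarging the graph filter. Here we keep the filter at one hop and ask: *how much transport cost does locality add, and how fast does depth remove it?* Our contributions are the following.

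- On every connected graph, deep local invertible networks attain the Benamou–Brenier cost in the limit. One network can do so for several mutually singular classes at once (Corollary 4.2). Affine layers cannot (Proposition 5.1).
- For smooth targets and bounded data, the excess energy at depth $L$ is $O(L^{-2/3}\log L)$. It is $O(L^{-1}\log^2L)$ if the graph has a perfect matching or the feature dimension is even (Theorem 4.1). The construction also approximates the Jacobian, and hence the likelihood.
- Both exponents are sharp. Every nonlocal target has excess $\Omega(1/L)$. With scalar features, a large independent set with few neighbors forces excess at least $L^{-2/3-\epsilon}$ for nondegenerate targets (Theorem 5.2).

One consequence is that, on a large star, transporting two independent copies of a Gaussian field together wastes asymptotically less energy than transporting one (Example 1).

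*Notation.* We write $|\cdot|$ for the Euclidean or operator norm, $|\cdot|_\infty$ for the maximum norm, and $\|\cdot\|$ for the norm of $L^2(p)$, where $p$ is the data distribution. All distributions have finite second moments. The push-forward of $p$ by $\Phi$ is $\Phi_\#p$. We write $a\asymp b$ if $a/b$ lies between two positive absolute constants.

## 2 Background

### 2.1 Related works

*Transport-regularized flows.* Kinetic energy penalties for normalizing flows appear in [5, 6]. Marzouk, Ren and Zech [7] show that the minimizers have straight trajectories and give neural network approximation guarantees. Their velocity fields may read every coordinate. The graph results of [1] likewise approximate the optimal field itself. In our setting that field can lie at a positive distance from every admissible layer.

*Universality.* Approximation of maps by diffeomorphisms and by neural flows is studied in [8, 9, 10]. We borrow from this literature the device of shrinking small cells and moving them as points. Costello and Egerstedt [11] prove that local linear dynamics on a connected graph realize exactly the matrices of positive determinant; see [12] for discrete time. Lemma A.2(a) is a quantitative form of their result. To our knowledge, earlier work does not show that local dynamics reach the unconstrained transport cost, or give a rate.

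*Sources of the techniques.* Witsenhausen [13] showed that nonlinear signaling through the state can beat linear decentralized control. Hiding messages in low-order digits is also classical [14]. Here the Lipschitz bound prevents a block from acting on such digits at full strength, and this is what produces the rates. Our use of a quarter turn to keep lines apart comes from skew fibrations of $\mathbb R^3$ [15]; compare the non-colliding lattice particles of [16]. The lower bound combines an entropy version of Córdoba's tube-overlap count [17] with the conditioning argument of correlation rounding [18].

### 2.2 Transport cost of a local network

Let $G$ be a connected graph with $N\ge2$ nodes and $d'$ features per node, and put $d=Nd'$. Let $\mathcal N_i^{(r)}$ be the set of nodes within distance $r$ of node $i$, and let $\mathcal N_i=\mathcal N_i^{(1)}$. A map $f:\mathbb R^d\to\mathbb R^d$ is *local* if its output at each node $i$ depends only on the features in $\mathcal N_i$.

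A *local network* of depth $L$ is a map $\Phi:x_0\mapsto x_L$ given by
$$x_l=x_{l-1}+f_l(x_{l-1}),\qquad f_l\text{ local and }\tfrac12\text{-Lipschitz}.$$
The Lipschitz bound makes each block invertible [2]. The blocks are otherwise arbitrary and may treat different nodes differently, as the spatial filters in [1] do. Filters with $r$ hops correspond to replacing $G$ by its $r$th power.

For $x_0=X\sim p$, the transport cost is
$$\mathcal T=L\sum_{l=1}^L\mathbb E|x_l-x_{l-1}|^2 .$$
This is $L$ times the regularizer of [1], and it discretizes the action of [3]. By Cauchy–Schwarz, $\mathcal T\ge\|\Phi-\mathrm{Id}\|^2\ge W_2^2(p,\Phi_\#p)$.

Given a target map $F\in L^2(p)$, put $u=F-\mathrm{Id}$. Define the *excess energy* at an input $x_0=x$, and its mean, by
$$\mathcal E(x)=\frac1L\sum_{l=1}^L|L(x_l-x_{l-1})-u(x)|^2,\qquad \mathcal E=\mathbb E\,\mathcal E(X).$$
Expanding the square gives
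$$\mathcal E=\big(\mathcal T-\|\Phi-\mathrm{Id}\|^2\big)+\|\Phi-F\|^2. \tag{1}$$
Thus $\mathcal E$ is the energy lost by not moving at constant velocity, plus the squared error at the output. Let $\mathcal E_L(F)$ be its infimum over local networks of depth $L$.

## 3 Methods

This section describes the construction. All proofs are in Appendix A.

### 3.1 Configurations and steps

Join two of the $d$ scalar coordinates when they belong to the same node or to adjacent nodes. This *coordinate graph* is connected and has the same local maps as $G$. In the construction, indices and neighborhoods refer to it.

We say that the model is *paired* if the coordinate graph has a perfect matching. This holds when $d'$ is even or $G$ has a perfect matching. Set
$$n_L=\begin{cases}\log L&\text{if the model is paired},\\ L^{1/3}&\text{otherwise},\end{cases}\qquad\quad \eta_L=\frac{n_L\log L}{L}.$$

A *configuration* on a set $\Omega$ of inputs is a bounded map $z:\Omega\to\mathbb R^d$. Write $\|z\|_\infty=\sup_\Omega|z|_\infty$, and write $\Delta z=z(x)-z(x')$ for an arbitrary pair of inputs. Fix $\kappa=1/(4\sqrt d)$. A transition $z\to z'$ is a *step* if
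$$|\Delta(z'-z)_i|\le\kappa\max_{j\in\mathcal N_i}|\Delta z_j|\qquad\text{for all }i\text{ and all pairs of inputs}. \tag{2}$$
Its *size* is $\|z'-z\|_\infty$. Condition (2) is invariant under rescaling space.

**Lemma 3.1 (Steps are blocks).** *If (2) holds with $2\kappa$ in place of $\kappa$, then $z'=z+f(z)$ for a local $\frac12$-Lipschitz map $f$ with $\sup_{\mathbb R^d}|f|_\infty\le\|z'-z\|_\infty$.*

### 3.2 Following arbitrary straight lines

Any family of straight trajectories, including ones that collide, can be followed closely by transitions that are almost all steps.

**Proposition 3.2 (Schedule).** *Let $y^0,v$ be configurations with $\|v\|_\infty\le1$, and let $S\ge2$ be an integer. There are configurations $z(0),\dots,z(S)$, each a function of $(y^0,v)$, such that:*

1. *$\|z(0)-y^0\|_\infty$, $\|z(S)-y^0-Sv\|_\infty$ and all $\|z(t+1)-z(t)\|_\infty$ are $O(1)$;*
2. *all but $O(n_S)$ of the transitions $z(t)\to z(t+1)$ are steps;*
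3. *$\sum_t\|z(t+1)-z(t)-v\|_\infty^2=O(n_S\log S)$;*
4. *each $z(t)$ takes values in $Q_t^{-1}\mathbb Z^d$ for a positive integer $Q_t\le S^{O(1)}$.*

*The constants depend only on $d$.*

The trajectories are first rounded to lattice lines. In a paired model, each line is then shifted sideways in proportion to its velocity, within the plane of each matched pair. Velocity becomes a Lipschitz function of position.

An unmatched coordinate needs a neighbor's help whenever its lines are about to cross. The neighbor displays the velocity of that coordinate as a small offset in its own position. Coordinates take turns, so one neighbor can serve many.

The following count motivates the exponent. Rounding velocities to precision $1/n$ costs energy $S/n^2$. A coordinate then needs help for a fraction $n^2/S$ of the time, so two need it simultaneously about $n^4/S$ times. These quantities balance at $n=S^{1/3}$.

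### 3.3 Carrying the input

The network follows $z(t)+\varepsilon x$, where $\varepsilon$ is a negative power of $L$. The state therefore contains a miniature copy of the input. Local steps can compute on this copy and magnify the answer in $O(\log L)$ layers. We use this to enter the schedule, to replace its exceptional transitions, and to produce the output.

## 4 Theory: Attaining the transport cost

Call $F$ *regular* if it is a $C^2$ diffeomorphism of $\mathbb R^d$ with $\det DF>0$, and $DF$, $(DF)^{-1}$ and $D^2F$ are bounded. The straight interpolation from $\mathrm{Id}$ to $F$ need not be invertible.

**Theorem 4.1 (Upper bounds).** *Let $F$ be regular and $A\ge1$. There are $C$ and $L_0$, depending only on $G,d',F,A$, with the following property. For all $L\ge L_0$ and $1\le R\le L$, there are a local network of depth $L$ and an open set $\Omega\subset[-R,R]^d$ such that:*

1. *$[-R,R]^d\setminus\Omega$ has volume at most $L^{-A}$;*
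2. *on $\Omega$, the map $\Phi$ is locally affine, $|\Phi-F|+|D\Phi-DF|\le L^{-A}$, and $\mathcal E(x)\le CR^2\eta_L$;*
3. *$\sup_{\mathbb R^d}|f_l|\le CR/L$ for every $l$.*

In particular, if $p$ has a bounded density and compact support, then
$$\mathcal E_L(F)=O(L^{-1}\log^2L)\ \text{ for paired models},\qquad \mathcal E_L(F)=O(L^{-2/3}\log L)\ \text{ for all models}.$$
Convergence without a rate needs no regularity.

**Corollary 4.2 (Local Benamou–Brenier formula).** *Suppose $p$ has a density. Then $\mathcal E_L(F)\to0$ for every $F\in L^2(p)$.*

*Suppose also that $p=\sum_{k=1}^Kw_kp_k$, with positive weights and mutually singular distributions $p_k$. For any $q_1,\dots,q_K$ there are local networks $\Phi_L$ with*
$$W_2\big((\Phi_L)_\#p_k,q_k\big)\to0\ \text{ for all }k,\qquad \mathcal T\to\sum_kw_kW_2^2(p_k,q_k).$$
*No sequence with the first property has a smaller limiting cost.*

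The existence of an approximate flow shared by all classes is an assumption in [1]. For mutually singular classes, Corollary 4.2 supplies a discrete-time shared flow. In the limit, neither sharing nor locality raises its cost.

## 5 Theory: Lower bounds and Gaussian fields

### 5.1 Nonlocal targets

Define
$$\Gamma(F)=\sum_{i=1}^N\sum_{r\ge1}\mathbb E\Big|u_i(X)-\mathbb E\big[u_i(X)\,\big|\,X_j,\ j\in\mathcal N_i^{(r)}\big]\Big|^2 .$$
This sum is finite. It vanishes exactly when $F$ agrees $p$-almost everywhere with a local map.

**Proposition 5.1 (Nonlocal targets).** *If $L\ge\operatorname{diam}G$, then $\mathcal E_L(F)\ge\Gamma(F)/L$. If $\Gamma(F)>0$ and $p$ has a density, then all local networks with affine blocks satisfy $\mathcal E\ge c$, for some $c>0$ independent of $L$.*

The paired rate is therefore optimal up to logarithms.

### 5.2 Graphs far from having a perfect matching

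For an independent set $I$ of nodes, let $\partial I$ be the set of its neighbors. A perfect matching requires $|I|\le|\partial I|$. A strong failure of this condition slows convergence.

**Theorem 5.2 (The exponent $2/3$).** *Let $d'=1$ and $0<\epsilon\le1$. Let $I$ be a nonempty independent set with $|I|\ge400\,\epsilon^{-2}|\partial I|$. Suppose $(X_j,F_j(X))_{j\in I}$ has a density on $\mathbb R^{2|I|}$. Then, for all sufficiently large $L$,*
$$\mathcal E_L(F)\ge L^{-2/3-\epsilon}.$$

Two trajectories of a scalar node can cross only when its neighbors distinguish them. The proof shows that the few nodes of $\partial I$ cannot provide this information to all of $I$ at lower energy.

### 5.3 Gaussian field data

Let $p=\mathcal N(0,\Sigma)$ with $\Sigma$ positive definite, and let $q=\mathcal N(0,I_d)$. The optimal map is $F(x)=\Sigma^{-1/2}x$. We now prescribe only the output distribution, and define
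$$\mathcal G_L=\inf\big\{\mathcal T:\ \Phi\text{ is a local network of depth }L,\ \mathrm{KL}(\Phi_\#p\,\|\,q)\le L^{-4}\big\}-W_2^2(p,q).$$

**Corollary 5.3 (Gaussian fields).** *There are $c,C>0$ such that, for all large $L$,*
$$c\,\mathcal E_L(F)-CL^{-2}\le\mathcal G_L\le C\eta_L\log L .$$

No relation between $\Sigma$ and $G$ is assumed.

**Example 1.** Let $G$ be a star with leaves $1,\dots,2k$, where $k>3600$. Give each node a standard normal feature. Let leaves $j$ and $j+k$ have correlation $1/2$ for $j\le k$, and let all other correlations of this Gaussian field vanish. Then $F_j(x)=ax_j+a'x_{j+k}$ with $a'\ne0$. Theorem 5.2 applies to $I=\{1,\dots,k\}$ and gives
$$cL^{-2/3-20/\sqrt k}\le\mathcal G_L\le CL^{-2/3}\log^2L .$$
Now place two independent copies of this field on the same star, so that $d'=2$. The model is paired, and
$$c/L\le\mathcal G_L\le CL^{-1}\log^3L .$$
The gap for two copies is smaller than the gap for one by a power of $L$.

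## 6 Discussion

The optimal transport interpretation of the iGNN penalty survives the restriction to one-hop layers, although those layers cannot express the optimal velocity field. It relies on nonlinearity, and the depth required depends on matchings in the graph.

These are approximation results. We do not bound the width of the blocks or the dependence of the constants on $N$, and we do not claim that training finds these networks. The exponent $2/3$ is sharp in the worst case over graphs. The exact exponent of a given unpaired graph, such as an odd cycle, remains open, as do the correct logarithmic factors.

## Appendix A. Proofs

For each coordinate $i$, fix a neighbor $\pi(i)\ne i$. Let $e_i$ be the $i$th basis vector.

### A.1 Proofs in Section 3

**Proof of Lemma 3.1.** By hypothesis, $(z'-z)_i$ is a well-defined $2\kappa$-Lipschitz function of $(z_j)_{j\in\mathcal N_i}$. A real Lipschitz function on a subset of a metric space extends to the whole space with the same constant [19]. Extend each component and truncate it at $\pm\|z'-z\|_\infty$. The resulting map has Euclidean Lipschitz constant at most $2\kappa\sqrt d=1/2$. ∎

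**Proof of Proposition 3.2.** Put
$$b=\lceil2/\kappa\rceil,\qquad \omega(t)=1+\min(t,S-t),\qquad \psi(a)=\frac{S}{1+2^{-a}}.$$
Then $\psi'\asymp\min(\psi,S-\psi)$, and $\psi'$ varies by a factor of at most $2$ on any unit interval.

*Lattice paths.* Give each coordinate $i$ a phase $\theta_i\in[0,1)$. Its *breakpoints* are $S$ and the integers $\lfloor\psi(j+\theta_i)\rfloor$, $j\in\mathbb Z$. They divide $[0,S]$ into $O(\log S)$ *legs*. A leg containing $t$ has length $T\asymp\omega(t)$.

Fix $\alpha\in\{1/2,2/3\}$ and a constant $\Lambda\ge1$. At each breakpoint $\tau$, round $y_i^0+\tau v_i$ to a nearest multiple of the least power of two that is at least $\Lambda\omega(\tau)^\alpha$. Interpolate linearly to obtain $y_i(t)$. Put $s(t)=y(t+1)-y(t)$ for integers $t<S$, and $s(S)=0$.

On a leg $[\tau,\tau+T]$, let $\delta$ be the smaller of the two endpoint meshes. Then, with an absolute constant $C_*$,
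$$\delta\asymp\Lambda T^\alpha,\qquad y_i(\tau)\in\delta\mathbb Z,\qquad s_i\in(\delta/T)\mathbb Z,\qquad |s_i-v_i|\le C_*\Lambda T^{\alpha-1}. \tag{3}$$
Hence $\sum_{t<S}\|s(t)-v\|_\infty^2$ is $O(\log S)$ for $\alpha=1/2$, and $O(S^{1/3})$ for $\alpha=2/3$.

*Paired case.* Take $\alpha=1/2$ and all $\theta_i=0$. Let $J$ be the quarter turn in the plane of each matched pair, and set
$$z(t)=y(t)+bJs(t).$$
On a leg with $T\ge\Lambda^2$ we have $\|s\|_\infty\le1+C_*$. Restrict all vectors to one matched plane. For $\tau\le t<\tau+T$, (3) gives
$$\langle\Delta z(t),J\Delta s\rangle=\langle\Delta y(\tau),J\Delta s\rangle+b|\Delta s|^2\in\frac{\delta^2}{T}\mathbb Z+b|\Delta s|^2 .$$
Since $\delta^2/T\asymp\Lambda^2$, we can fix $\Lambda$ so that $b|\Delta s|^2\le8b(1+C_*)^2\le\delta^2/(2T)$. The inner product then has absolute value at least $b|\Delta s|^2$. Thus $|\Delta z(t)|\ge b|\Delta s|$ in this plane.

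Every transition of the leg except the last has increment $s$, so it satisfies (2). Legs shorter than $\Lambda^2$ contain $O(1)$ transitions in total. This leaves $O(\log S)$ exceptional transitions, each of size $O(1)$. Properties 1–4 follow.

*General case.* Take $\alpha=2/3$ and $\Lambda=1$. Fix an absolute constant $V$ with $\|s\|_\infty\le V$ and $\delta\le VT$ on every leg. On a leg of coordinate $i$, define
$$\mu_i(t)=\delta\min_{q\in\mathbb Z,\ 1\le q\le2VT/\delta}\operatorname{dist}\Big(\frac{q(t-\tau)}T,\mathbb Z\Big).$$
This function does not depend on the input. It vanishes at breakpoints and is $2V$-Lipschitz on $[0,S]$. At integer times $t<S$,
$$(\Delta y_i,\Delta s_i)\ne(0,0)\quad\Longrightarrow\quad|\Delta y_i|\ge\mu_i. \tag{4}$$
Indeed, $\Delta s_i=q\delta/T$ with $|q|\le2VT/\delta$, and $\Delta y_i\in\delta\mathbb Z+q\delta(t-\tau)/T$. This proves (4) when $q\ne0$. When $q=0$, use $\mu_i\le\delta$.

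Let $\nu(t)$ be the second smallest of $\mu_1(t),\dots,\mu_d(t)$, counted with multiplicity and raised to $1$ if it is smaller than $1$. It is also $2V$-Lipschitz. Let $\chi$ equal $1$ on $[0,1/4]$, vanish on $[1/2,\infty)$, and be linear in between. Set
$$\lambda_i=\chi(\mu_i/\nu),\qquad z(t)=y(t)+b\sum_i\lambda_i(t)s_i(t)e_{\pi(i)}.$$
Property 1 is immediate. Property 4 holds because $y_i,s_i,\mu_i\in T^{-1}\mathbb Z$ at integer times, so each $\lambda_i$ is a rational number with denominator $S^{O(1)}$.

The Lipschitz bounds give $|\lambda_i(t+1)-\lambda_i(t)|=O(1/\nu(t))$. Therefore
$$\sum_t\|z(t+1)-z(t)-v\|_\infty^2=O\Big(S^{1/3}+\sum_t\nu(t)^{-2}\Big). \tag{5}$$

Let $\nu_0$ be a large constant. We claim that $z(t)\to z(t+1)$ is a step if $\nu(t)\ge\nu_0$ and $t+1$ is not a breakpoint of any coordinate.

Suppose first that all $\mu_i(t)\ge\nu(t)/8$. The increment of coordinate $j$ is a function of $(s_i)_{i\in\mathcal N_j}$, bounded by $(1+db)V$. If it differs between two inputs, then $\Delta s_i\ne0$ for some $i\in\mathcal N_j$. By (4), $|\Delta z_i|\ge\nu_0/8-2dbV$. This gives (2) for large $\nu_0$.

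Otherwise $\mu_i(t)<\nu(t)/8$ for exactly one $i$, and $\mu_j(t)\ge\nu(t)$ for all $j\ne i$. For large $\nu_0$, we have $\lambda_i=1$ and all other $\lambda_j=0$ at both times $t$ and $t+1$. The increment is therefore $s$. If $j\ne i$ and $\Delta s_j\ne0$, then $|\Delta z_j|\ge\nu_0-2bV$, which gives (2) at $j$. For coordinate $i$, we have
$$\Delta z_{\pi(i)}=\Delta y_{\pi(i)}+b\Delta s_i .$$
By (4), the first term is zero or has absolute value at least $\nu_0\ge4bV$. In both cases $|\Delta z_{\pi(i)}|\ge b|\Delta s_i|$. This proves the claim.

*Choice of phases.* Choose the $\theta_i$ independently and uniformly. We show that, for integer $t$ and $m\ge1$,
$$\mathbb P(\mu_i(t)\le m)=O\big(m\,\omega(t)^{-1/3}\big). \tag{6}$$
We may assume that $\omega=\omega(t)$ is large. Let $a\in\theta_i+\mathbb Z$ satisfy $\psi(a)\le t<\psi(a+1)$. Then $a$ is uniform on a unit interval. Put $\xi=(t-\psi(a))/(\psi(a+1)-\psi(a))$. Since
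$$\frac{d\xi}{da}=-\frac{(1-\xi)\psi'(a)+\xi\psi'(a+1)}{\psi(a+1)-\psi(a)}\le-\frac12,$$
the variable $\xi\in[0,1]$ has density at most $2$. On the corresponding leg, $(t-\tau)/T=\xi+O(1/\omega)$. So $\mu_i(t)\le m$ forces $\operatorname{dist}(q\xi,\mathbb Z)=O(m\omega^{-2/3})$ for some positive integer $q=O(\omega^{1/3})$. A union bound gives (6).

By independence, $\mathbb P(\nu(t)\le m)=O(m^2\omega(t)^{-2/3})$. Summing over $t$, and over dyadic $m=O(S)$, gives
$$\mathbb E\,\#\{t:\nu(t)<\nu_0\}=O(S^{1/3}),\qquad \mathbb E\sum_t\nu(t)^{-2}=O(S^{1/3}\log S).$$
By Markov's inequality, some choice of phases satisfies both bounds. The claim and (5) now give properties 2 and 3. ∎

### A.2 Proofs in Section 4

Here constants depend only on $G,d',F,A$, and *polynomial* means at most $L^{O(1)}$. Write $w\sim w'$ if each configuration can be reached from the other by $O(\log L)$ steps through polynomially bounded configurations. We use transitivity only a bounded number of times.

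**Lemma A.1 (Dilation).** *Let $\ell$ be $\mathbb Z^d$-valued and $|\Delta r|_\infty\le1-1/P$, where $P\ge2$. Any two configurations $\ell+\lambda r$ with $1/P\le\lambda\le1$ are joined by $O(\log P)$ steps through configurations of this form.*

*Proof.* Treating $\Delta\ell_j=0$ and $\Delta\ell_j\ne0$ separately gives
$$|\Delta(\ell+\lambda r)_j|\ge\min(\lambda,\,1+1/P-\lambda)\,|\Delta r_j|.$$
Changing $\lambda$ by at most $\kappa$ times this minimum is therefore a step. The interval $[1/P,1]$ can be crossed in either direction by $O(\log P)$ such changes. ∎

**Lemma A.2 (Computation).** *Let $P\ge2$ be polynomial, let all configurations below be polynomially bounded, and let $c,c'$ be $\mathbb Z^d$-valued.*

*(a) If $\det M>0$ and $|M|,|M^{-1}|\le P$, then $w\sim Mw$.*

*(b) If $c$ and $c'$ have the same level sets and $|\Delta r|_\infty\le1-1/P$, then $c+r\sim c'+r$.*

*(c) Let a matrix $M$ as in (a) and a vector $g$ be assigned to each level set of $c$. If $\|r\|_\infty\le1/(8\sqrt dP)$ and $\|g\|_\infty\le1/8$, then $c+r\sim c+Mr+g$.*

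*Proof.* (a) Every matrix in $SO(d)$ is a product of at most $d^2$ rotations in coordinate planes of edges. To see this, take a leaf $i$ of a spanning tree. Rotate the $i$th column to $e_i$ by clearing its entries along the tree towards $i$. Then delete $i$ and repeat.

Take a singular value decomposition of $M$ with both orthogonal factors in $SO(d)$. Subdivide the rotations and the diagonal factor. This writes $M$ as a product of $O(\log P)$ matrices, each of which, like its inverse, has the form $I_d+E$ with $E$ local and of absolute row sums at most $\kappa$. Each factor is a step, and all partial products have norm at most $P$.

(b) Suppose $i\ne j$ and $\phi$ is a polynomially bounded scalar function with $|\Delta\phi|\le P'|\Delta w_j|$, where $P'\ge1$ is polynomial. Then $w\sim w+\phi e_i$. Indeed, use (a) to move coordinates $i,j$ to the ends of an edge and to multiply coordinate $i$ by $\pm\kappa/P'$. The addition is now a single step, as is its reverse. Then undo the linear map.

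If $\Delta c_j\ne0$, then $|\Delta(c+r)_j|\ge1/P$. So we may add to $c_i$ any polynomially bounded integer function of $c_j$. Choose a polynomial integer $B>2\max(\|c\|_\infty,\|c'\|_\infty)$. The integer $\hat c=\sum_jB^{j-1}c_j$ determines $c$. Using $2(d-1)$ additions, replace $c_1$ by $\hat c$ and then clear the other entries. Thus $c+r\sim\hat ce_1+r$, and likewise for $c'$. As $\hat c$ and $\hat c'$ determine each other, three more additions in the first two coordinates finish the proof:
$$(\hat c,0)\to(\hat c,\hat c)\to(\hat c',\hat c)\to(\hat c',0).$$

(c) By (b), replace $c$ by $(\hat c,\dots,\hat c)$. On each level set, apply the factors of its matrix $M$ to the remainder $r$, padding with identities. Then add $g$ in $\lceil1/\kappa\rceil$ equal parts. The remainder stays bounded by $1/4$.

For two inputs in the same level set, (2) holds as in (a). For inputs in different level sets, every coordinate differs by at least $1/2$, while the increments differ by at most $\kappa/2$. The same applies in reverse. Finally restore $c$ using (b). ∎

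*The set $\Omega$.* Let $\rho=L^{-2(A+d+1)}$ and $h=C_0R/L$. Here $C_0\ge1$ is chosen, independently of $R$, so that $|u|_\infty\le C_0R/2$ on $[-2R,2R]^d$. Write $[y]$ for a nearest integer point to $y$, and define
$$k(x)=[x/\rho],\qquad \bar x=\rho k(x),\qquad \widetilde F(x)=F(\bar x)+DF(\bar x)(x-\bar x).$$
The level sets of $k$ are the *cells*. Inside each cell, $|\widetilde F-F|=O(\rho^2)$ and $|D\widetilde F-DF|=O(\rho)$.

Call $y$ *clear* if $|y-[y]|_\infty<1/2-\sqrt\rho$. Let $\Omega$ be the open set of $x\in(-R,R)^d$ for which all four points
$$x/\rho,\qquad x/h,\qquad \widetilde F(x)/\rho^2,\qquad \widetilde F(x)/h$$
are clear.

Each condition removes volume $O(R^d\sqrt\rho)$. For the first two this is immediate. For the third, change variables in each cell, where $\widetilde F$ is affine with bounded distortion. If the fourth fails, a coordinate of $F(x)/h$ lies within $2\sqrt\rho$ of $\mathbb Z+1/2$, and we change variables by the bi-Lipschitz map $F$. The total volume removed is at most $L^{-A}$ for large $L$.

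From now on configurations are defined on $\Omega$, and $x$ also denotes the identity configuration.

**Lemma A.3 (Encoding and decoding).** *We have $x\sim\widetilde F$. Moreover, let $z$ be a polynomially bounded function of $k$ with values in $Q^{-1}\mathbb Z^d$, where $Q$ is a polynomial positive integer. If $1/\varepsilon$ is polynomial and $0<\varepsilon RQ\le1/8$, then $x\sim z+\varepsilon x$.*

*Proof.* Write $x/\rho=k+r$, and let $B$ be a sufficiently large polynomial integer. Then $k$ and $k+BQz$ have the same level sets. Hence
$$x\sim k+r\sim BQz+x/\rho\sim Qz+\frac{x}{B\rho}\sim Qz+Q\varepsilon x\sim z+\varepsilon x .$$
The fourth relation is Lemma A.1 with remainder $x/(4R)$. The others use Lemma A.2(a) and (b).

Next write $\widetilde F/\rho^2=k'+r'$ with $k'=[\widetilde F/\rho^2]$. Points of $\Omega$ in different cells are at least $2\rho^{3/2}$ apart. Their images under $\widetilde F$ are at least $c\rho^{3/2}-O(\rho^2)>\rho^2$ apart in maximum norm. So $k'$ determines $k$, and $Bk+k'$ has the same level sets as $k'$. With $\beta=1/(B\rho^2)$, we obtain
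$$k+r\sim k+\beta\rho r\sim k+\beta\widetilde F\sim Bk+k'+r'\sim k'+r'\sim\widetilde F .$$
These relations use, in order, Lemma A.1 and parts (c), (a), (b), (a) of Lemma A.2. In (c) we take $M=DF(\bar x)$ and $g=\beta F(\bar x)$. ∎

Call a configuration $z$ *sound* if $z\sim x$ and $z=\ell+r$, where $\ell$ is a $\mathbb Z^d$-valued function of $k$, $\|r\|_\infty\le2$, and $|\Delta r|_\infty\le1-1/P$ for a polynomial $P$.

The configurations $z+\varepsilon x$ of Lemma A.3 are sound, with $\ell=\lfloor z\rfloor$. So are $x/h$ and $\widetilde F/h$, with $\ell$ the nearest integer point. Indeed, they are clear and vary by $O(\rho/h)<\sqrt\rho$ on a cell, so this point depends only on $k$.

**Lemma A.4 (Short moves).** *Two sound configurations $z,z'$ with $\|z-z'\|_\infty=O(1)$ are joined by $O(\log L)$ steps, each of size $O(1)$.*

*Proof.* If $\ell$ is $\mathbb Z^d$-valued and $\|w\|_\infty\le1/4$, then
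$$|\Delta w_j|\le|\Delta(\ell+w)_j|,\qquad|\Delta\ell_j|\le2|\Delta(\ell+w)_j|. \tag{7}$$
Suppose $w\sim w'$ and both are bounded by $1/4$. They can be joined within this bound: shrink $w$ by a polynomial factor, follow the scaled path, and expand. By (7), adding $\ell$ to this path preserves (2). So we can replace the remainder $w$ by $w'$ in $O(\log L)$ steps of size at most $1/2$.

Write $z=\ell+r$ and $z'=\ell'+r'$, and let $1/\beta$ be a sufficiently large polynomial. Lemma A.1 takes $z$ to $\ell+\beta r$. By (7), adding $\beta\ell$ is a step, and it leads to $\ell+\beta z$. The reverse operations take $\ell'+\beta z'$ to $z'$. Both $\beta z$ and $\beta z'$ are equivalent to $x$.

Put $q=\ell'-\ell$, and choose a positive integer $m=O(1)$ with $\|q\|_\infty\le m$. For each $i$ in turn, use Lemma A.3 to replace the remainder by
$$w=\frac{q_i}{8m}e_{\pi(i)}+\beta x .$$
By (7), coordinate $\pi(i)$ now differs between two inputs by at least $|\Delta q_i|/(16m)$. We can therefore add $q_ie_i$ in $\lceil16m/\kappa\rceil$ equal steps. After all coordinates are treated, the integer part is $\ell'$. Replace the remainder by $\beta z'$. ∎

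**Proof of Theorem 4.1.** Let $S=L-\lceil C_1n_L\log L\rceil$, with $C_1$ to be fixed. For large $L$ we have $S\ge L/2$. Apply Proposition 3.2 with
$$y^0=\bar x/h,\qquad v=u(\bar x)/(hS).$$
The choice of $C_0$ gives $\|v\|_\infty\le1$. Take $\varepsilon=1/(8R\max_tQ_t)$, and consider the sequence
$$x/h,\quad z(0)+\varepsilon x,\quad\dots,\quad z(S)+\varepsilon x,\quad\widetilde F/h .$$
Its terms are sound, and consecutive terms are at distance $O(1)$.

By (7) after rescaling, $|\Delta z_j(t)|\le2|\Delta(z(t)+\varepsilon x)_j|$. So each step of the schedule gives a transition satisfying (2) with $2\kappa$. Replace each of the other $O(n_L)$ transitions using Lemma A.4. This adds $O(n_L\log L)$ steps, uniformly over $S\in[L/2,L]$. Fix $C_1$ so that the total is at most $L$, and pad with identity steps.

Multiply all configurations by $h$ and apply Lemma 3.1. We obtain a local network with $\Phi=\widetilde F$ on $\Omega$ and $\sup|f_l|=O(h)$. It remains to bound the energy.

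On $\Omega$, write the increments as $h\zeta_l$. Property 3 of the schedule and the bound on the added steps give $\sum_l|\zeta_l-v|^2=O(n_L\log L)$. Also,
$$Lh\zeta_l-u(x)=C_0R(\zeta_l-v)+\frac LSu(\bar x)-u(x)=C_0R(\zeta_l-v)+O(R\eta_L).$$
Averaging the squares over $l$ gives $\mathcal E(x)=O(R^2\eta_L)$. ∎

**Proof of Corollary 4.2.** Let $F$ be regular and fix $R$. Since $p$ has a density, $p([-R,R]^d\setminus\Omega)\to0$. Theorem 4.1 gives
$$\limsup_{L\to\infty}\mathcal E_L(F)\le C\,\mathbb E\big[(R^2+|u(X)|^2)\mathbf 1_{|X|_\infty>R}\big].$$
The right side tends to zero as $R\to\infty$.

The function $F\mapsto\mathcal E_L(F)^{1/2}$ is $1$-Lipschitz on $L^2(p)$. It therefore suffices to approximate a bounded continuous $F$ by regular maps, as in [8]. Take a large open cube containing the range of $F$. Cover nearly all of its $p$-mass by finitely many small, disjoint closed cubes. A smooth diffeomorphism supported in the large cube can shrink each small cube towards its center $c$. Since $d\ge2$, another can send the centers to prescribed distinct points near the values $F(c)$. The composition is regular and can be made arbitrarily close to $F$ in $L^2(p)$.

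For the second assertion, each $p_k$ has a density. By Brenier's theorem [4], some map pushes $p_k$ to $q_k$ at cost $W_2^2(p_k,q_k)$. Mutual singularity lets us combine these maps into one $F\in L^2(p)$. Apply the first assertion and (1). Optimality follows from
$$\mathcal T\ge\|\Phi-\mathrm{Id}\|^2\ge\sum_kw_kW_2^2(p_k,\Phi_\#p_k).\qquad∎$$

### A.3 Proofs in Section 5

**Proof of Proposition 5.1.** The increment at node $i$ in layer $l$ depends only on the inputs in $\mathcal N_i^{(l)}$. Conditional expectation is the best $L^2$ approximation to $u_i$ by such a function. Summing over $i$ and $l$ gives the first claim.

If $\Gamma(F)>0$, some $u_i$ lies at a positive $L^2$ distance from the affine functions of $(X_j)_{j\in\mathcal N_i}$. Since $p$ has a density, the constant $1$ and the coordinates of $X$ are linearly independent. This distance is therefore continuous under small $L^2$ perturbations of $X$. Choose $c_1\in(0,1)$ so that it is at least $c_1$ for all perturbations of norm at most $c_1$.

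Suppose an affine network has $\mathcal E\le1$. Then $\mathcal T\le(\|u\|+1)^2$ and $\|x_l-X\|^2\le l\mathcal T/L$. So $\|x_l-X\|\le c_1$ for $0\le l\le c_2L$, where $c_2=c_1^2/(\|u\|+1)^2$. Each corresponding block $f_{l+1}$ contributes at least $c_1^2/L$ to $\mathcal E$. Hence $\mathcal E\ge c_1^2c_2$. ∎

**Proof of Theorem 5.2.** Put $r=|\partial I|\ge1$, $n=\lfloor L^{1/3}\rfloor$ and $s=n^{-\epsilon}$. If the theorem fails, then for arbitrarily large $L$ some network has $\mathcal E\le s^3/n^2$. Constants below may depend on everything except $L$ and the network. We write $H$ for Shannon entropy and $\mathsf I$ for mutual information.

Condition on a fixed event of positive probability on which $X$, $u(X)$ and the value of the density of $(X_j,u_j)_{j\in I}$ are bounded. Under the conditional law this vector has a bounded density and bounded support, and $\mathcal E=O(s^3/n^2)$.

*Windows and rounding.* Let $Z_l=Lx_l$ and $\xi_l=Z_{l+1}-Z_l-u$. The residual maps remain $\frac12$-Lipschitz in these units. By averaging, some interval $[t_0,t_0+2n^2)$ of layers has $\sum_l\mathbb E|\xi_l|^2=O(s^3)$. Divide it into $n$ windows $[t_a-n,t_a+n)$, where $t_a=t_0+(2a-1)n$. Write $\operatorname{avg}$ for the average over $a=1,\dots,n$.

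Let $\mathcal A_a$ be the event that
$$\sum_{l<t_0}|\xi_l|\le sn^2,\qquad\sum_{t_0\le l<t_0+2n^2}|\xi_l|\le sn,\qquad\sum_{t_a-n\le l<t_a+n}|\xi_l|\le s .$$
By Cauchy–Schwarz, these sums have second moments $O(s^3n^4)$, $O(s^3n^2)$ and, on average over $a$, $O(s^3)$. Thus $\operatorname{avg}\mathbb P(\mathcal A_a^c)=O(s)$.

Write $[y]_g$ for a nearest multiple of $g$ to $y$. For each node $j$, put
$$\hat u_j=[u_j]_{s/n},\qquad\hat y_j=[LX_j+t_0u_j]_{sn^2},\qquad\hat z_j=[Z_{t_0,j}]_{sn}.$$
If $|\hat z_j-\hat y_j|>2sn^2$, redefine $\hat z_j=\hat y_j$. This never happens on $\mathcal A_a$. For $j\in I$, define
$$U_j=(\hat y_j,\hat u_j),\quad D_j=(U_j,\hat z_j),\quad P_{j,a}=[\hat z_j+(2a-1)n\hat u_j]_{sn},\quad V_j=[\hat u_j]_s .$$
The predicted position $P_{j,a}$ and the coarse velocity $V_j$ are functions of $D_j$. Finally, let
$$M_a=\big([Z_{t_a,i}]_s,\ \hat u_i\big)_{i\in\partial I}$$
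on $\mathcal A_a$, and give $M_a$ a separate dummy value elsewhere.

Since $s\ge1/n$, the variables $D_j$, $M_a$ and $P_{j,a}$ take $O(n^5)$, $O(n^{6r})$ and $O(n^2/s)$ values, respectively. Each value of $U_j$ corresponds to area $(sn^2/L)(s/n)\le(s/n)^2$ in the $(X_j,u_j)$-plane. The density bound therefore gives, for every $J\subset I$,
$$H\big((U_j)_{j\in J}\big)\ge2|J|\log(n/s)-O(1). \tag{8}$$

*Step 1: position and neighbors determine velocity.* We show that, for $j\in I$,
$$\operatorname{avg}H(V_j\mid P_{j,a},M_a)=O(1). \tag{9}$$
Take two inputs in $\mathcal A_a$ with the same $P_{j,a}$ and $M_a$. Throughout window $a$, every $i\in\partial I$ satisfies
$$|\Delta Z_{l,i}|\le s+n(s/n)+2s=4s.$$
For both inputs $|Z_{t_a,j}-P_{j,a}|\le3sn$, so $|\Delta Z_{t_a,j}|\le6sn$.

Suppose $\Delta u_j>8s\sqrt r$. Then $\Delta Z_{l,j}$ is negative at $l=t_a-n$ and positive at $l=t_a+n$. Choose a layer in the window with $\Delta Z_{l,j}\le0<\Delta Z_{l+1,j}$, and put $\sigma=\Delta Z_{l+1,j}-\Delta Z_{l,j}$. Then $|\Delta Z_{l,j}|\le\sigma$. As $I$ is independent, node $j$ reads only itself and nodes of $\partial I$. The Lipschitz bound gives
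$$\sigma\le\tfrac12\big(\sigma+4s\sqrt r\big),$$
so $\sigma\le4s\sqrt r$. But $\sigma\ge\Delta u_j-2s>6s\sqrt r$, a contradiction.

By symmetry, $|\Delta u_j|\le8s\sqrt r$. On $\mathcal A_a$, the pair $(P_{j,a},M_a)$ thus leaves $O(1)$ choices for $V_j$. The complementary event contributes $O(s\log(2/s))=O(1)$ on average. This proves (9).

*Step 2: distinct lines rarely overlap.* Fix $j$, omit it from the notation, and put $Y_a=(P_a,V)$. We show that, under *any* probability law on the possible values of $D$,
$$\operatorname{avg}H(Y_a)\ge H(U)-\log\log n-O(1). \tag{10}$$
Let $D'$ be an independent copy of $D$. If $Y_a=Y_a'$, then $\hat u-\hat u'=qs/n$ for an integer $|q|\le n$, and
$$|\hat z-\hat z'+(2a-1)qs|\le sn .$$
It follows that $|\hat z-\hat z'|\le3sn^2$ and $|\hat y-\hat y'|\le7sn^2$. Given $D$ and $q$, there are therefore at most $15$ possible values of $U'$. Given $D,D'$ with $q\ne0$, the displayed inequality holds for at most $1+n/|q|\le2n/|q|$ indices $a$.

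Let $\mathsf p_U$ and $\mathsf p_a$ be the probability mass functions of $U$ and $Y_a$. Summing over the possible values of $U'$ gives
$$\operatorname{avg}\mathbb E\frac{\mathsf p_a(Y_a')}{\mathsf p_U(U')}=\operatorname{avg}\mathbb E\frac{\mathbf 1_{Y_a=Y_a'}}{\mathsf p_U(U')}\le15\Big(1+\sum_{q=1}^n\frac4q\Big)=O(\log n).$$
By Jensen's inequality, the left side is at least $\exp\big(H(U)-\operatorname{avg}H(Y_a)\big)$. This proves (10).

*Step 3: some node receives little information.* Put $m=r\lceil18/\epsilon\rceil\le19r/\epsilon$. The hypothesis on $|I|$ gives
$$\frac{6r}m\le\frac\epsilon3,\qquad\frac{5m}{|I|-m}\le\frac\epsilon3 .$$
We choose distinct nodes $j_1,\dots,j_m\in I$ successively. At stage $b$, let $W_b=(D_{j_1},\dots,D_{j_{b-1}})$, and let $J$ be the set of nodes of $I$ not yet chosen. By (8) and subadditivity,
$$\sum_{j\in J}H(U_j\mid W_b)\ge2|J|\log(n/s)-5m\log n-O(1).$$
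So we can choose $j_b$ with
$$H(U_{j_b}\mid W_b)\ge2\log(n/s)-\tfrac\epsilon3\log n-O(1). \tag{11}$$
For each $a$, the chain rule gives
$$\sum_{b=1}^m\mathsf I(M_a;D_{j_b}\mid W_b)\le H(M_a)\le6r\log n+O(1).$$
Hence there is a stage $b$ for which $j=j_b$ and $W=W_b$ satisfy
$$\operatorname{avg}\mathsf I(M_a;D_j\mid W)\le\tfrac\epsilon3\log n+O(1). \tag{12}$$

*Conclusion.* Since $P_{j,a}$ and $V_j$ are functions of $D_j$, we have $\mathsf I(M_a;V_j\mid P_{j,a},W)\le\mathsf I(M_a;D_j\mid W)$. Therefore
$$H(P_{j,a},V_j\mid W)\le H(P_{j,a})+H(V_j\mid P_{j,a},M_a)+\mathsf I(M_a;D_j\mid W).$$
Average over $a$. Bound the left side by (10), applied conditionally on $W$, and by (11). Bound the right side by (9), (12) and the number of values of $P_{j,a}$. The result is
$$2\log(n/s)-\tfrac\epsilon3\log n-\log\log n\le\log(n^2/s)+\tfrac\epsilon3\log n+O(1).$$
As $\log(1/s)=\epsilon\log n$, this says $\frac\epsilon3\log n\le\log\log n+O(1)$, which is false for large $n$. ∎

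**Proof of Corollary 5.3.** Apply Theorem 4.1 with $A=20$ and $R=C\sqrt{\log L}$, where $C$ is large enough that $p(\Omega^c)=O(L^{-20})$. The map $\Phi$ is bi-Lipschitz, so a change of variables gives
$$\mathrm{KL}(\Phi_\#p\,\|\,q)=\mathbb E\Big[\tfrac12|\Phi|^2-\tfrac12|F|^2-\log|\det D\Phi|+\log\det DF\Big].$$
On $\Omega$ the integrand is $O(RL^{-20})$. Elsewhere it is $O(|X|^2+L)$, because $|\Phi(x)-x|=O(R)$ and $\big|\log|\det D\Phi|\big|\le dL\log2$ almost everywhere. By Cauchy–Schwarz, the divergence is $O(L^{-9})$.

The same splitting gives $\|\Phi-F\|^2=O(L^{-9})$ and $\mathcal E=O(\eta_L\log L)$. Since $\|F-\mathrm{Id}\|^2=W_2^2(p,q)$, the upper bound follows from (1).

For the lower bound, Talagrand's inequality [20] states that $W_2^2(\mu,q)\le2\,\mathrm{KL}(\mu\,\|\,q)$ for every distribution $\mu$. Every admissible network therefore has $\mathbb E\,\Phi\Phi^{\mathsf T}=I_d+O(L^{-2})$. It follows that
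$$\|\Phi-\mathrm{Id}\|^2-W_2^2(p,q)=\mathbb E\big\langle\Sigma^{1/2}(\Phi-F),\Phi-F\big\rangle+O(L^{-2}),$$
because both sides equal $2\operatorname{tr}\Sigma^{1/2}-2\mathbb E\langle X,\Phi\rangle+O(L^{-2})$. Together with (1), this gives
$$\mathcal T-W_2^2(p,q)\ge\min\big(1,\lambda_{\min}(\Sigma)^{1/2}\big)\,\mathcal E-O(L^{-2}).\qquad∎$$
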